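# A Direct Proof of the Hardness of Prototype Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Sebban [NS00] argued that relevant prototypes and features are hard to select, even within very large ratios. Their strongest theorem excludes ratios up to $2^{n^\gamma\log\log n}$ for prototype selection. We prove it, and strengthen it, by one short reduction from exact Vertex-Cover, using no prior inapproximability result. We also examine their three other bounds. One has an equally short proof, one fails for the usual information measures, and we obtain the last only under a stronger hypothesis than theirs.

## 1 Introduction

A large learning sample can be reduced in two ways. Prototype selection (PS) discards examples, and feature selection (FS) discards variables. In both cases one wants to keep as little as possible without losing anything relevant. Relevance may refer to the distribution of the data or to a concept [BL97], so there are four optimization problems.

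Nock and Sebban [NS00] state lower bounds for all four. They do not label a main theorem. We take it to be their strongest, the bound for the concept-based problem Min-PS [NS00, Thms 5–8]. Their argument, the only one we know, has three stages: Feige's PCP-based theorem on set cover [Fei98], a translation into samples, and a product construction that amplifies the gap.

We replace all three stages by a single gadget (Lemma 1). It attaches many padding examples to a small core that encodes a graph. If the graph has no small vertex cover, all the padding can be discarded. Otherwise all of it must be kept. This gives the theorem at full strength, and it excludes every polynomial ratio assuming only $P\ne NP$. Creating a gap by padding an exact problem is a classical idea; see for example [Irv91].

The other three bounds fare differently.

- For Min-PS$_f$, the superlogarithmic bounds [NS00, Thms 3, 4] **fail** for entropy, Gini and every other strictly concave criterion, since we give an $O(\log n)$ approximation. We prove them for the misclassification criterion.
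- For Min-FS, we improve the ratio $n^\delta$ of [NS00, Thm 12] to $(1-\epsilon)n$, assuming only $P\neq NP$.
- For Min-W-FS, we **do not prove** [NS00, Thm 11] as stated. We explain the obstacle, and prove its conclusion under the stronger hypothesis of [NS00, Thm 8].

After a preliminary section, we treat PS and then FS. The proof of the main theorem consists of Lemma 1 and Theorems 4 and 5, and uses none of the other results proved here.

## 2 Preliminary

A sample $LS$ is a set of positive and negative examples over a set $V$ of $n$ Boolean variables. We write an example as the set of its variables equal to 1. A problem is *approximable within* $\rho(n)$ if some algorithm, polynomial in the size of the sample, returns a solution of measure at most $\rho(n)\cdot\mathrm{opt}$ whenever $n$ is large enough.

Let $\tau(G)$ be the least number of vertices that meet all edges of a graph $G$.

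> **Name:** Vertex-Cover.
> **Instance:** a graph $G$ on $m$ vertices and an integer $1\le k<m$.
> **Question:** is $\tau(G)\le k$?

We use the following classical facts.

**Theorem 1.** *Vertex-Cover and 3-SAT are NP-complete* [Kar72]. *The greedy algorithm approximates set cover on $N$ elements within $1+\ln N$* [Joh74].

Put $QP=\bigcup_c DTIME(2^{\log^c n})$ and $SUBEXP=\bigcap_{\epsilon>0}DTIME(2^{n^\epsilon})$. We read the hypothesis $NP\not\subset DTIME(2^{n^{\Omega(1)}})$ of [NS00] as $NP\not\subseteq SUBEXP$. Fixing a particular exponent would only give a stronger assumption.

## 3 The Approximability of Prototype Selection

The first model preserves information. A function $f:[0,1]\to[0,1]$ is *permissible* if it is concave and symmetric about $1/2$, with $f(0)=0$ and $f(1/2)=1$. For a sample $L$, let $p(L)$ be its fraction of positive examples and $L_{v=a}$ its part where $v=a$. Call $v$ *informative* in $L$ if

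$$I_f(v,L)=f(p(L))-\sum_{a\in\{0,1\}}\frac{|L_{v=a}|}{|L|}f(p(L_{v=a}))>0,$$

where empty parts contribute zero.

> **Name:** Min-PS$_f$.
> **Instance:** a sample $LS$.
> **Solution:** $LS'\subseteq LS$ in which every variable informative in $LS$ stays informative.
> **Measure:** $|LS'|$.

The amplification in [NS00, Lemma 1] asserts that the $d$-th power of a set cover instance with optimum $c$ has optimum $c^d$. This is incorrect. Covering $\{1,2,3\}$ by pairs takes two pairs, but the three squares $e\times e$ of the pairs cover $\{1,2,3\}^2$. In general the growth rate is the fractional optimum [MP71]. The next theorem shows that the conclusion fails too.

**Theorem 2.** *If $f$ is strictly concave, Min-PS$_f$ is approximable within $4+2\ln n$.*

*Proof.* Suppose $L$ has $a$ positive and $b$ negative examples, of which $a_1$ and $b_1$ have $v=1$. By strict concavity, $v$ is informative iff $a_1b\ne b_1a$. So an informative variable is nonconstant. The converse holds when $a,b\ge1$ are coprime, because $a_1b=b_1a$ then forces $(a_1,b_1)=(0,0)$ or $(a,b)$.

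Let $W$ be the set of variables informative in $LS$. We may assume $W\neq\emptyset$, so that $\mathrm{opt}\ge2$. Fix an example $e_0$, and say that an example *covers* the variables on which it differs from $e_0$. Every solution covers $W$.

Take a greedy cover of $W$, and add $e_0$ and one example of the other class. The resulting set $B$ has size at most $(2+\ln n)\,\mathrm{opt}$, and no variable of $W$ is constant on it. Let it have $a$ positive and $b$ negative examples.

If $|LS|\le2|B|$, return $LS$. Otherwise $LS\setminus B$ contains $b$ positive examples or $a$ negative ones. In the first case, add fewer than $b$ positive examples to $B$ so that their number becomes $1$ modulo $b$. The second case is symmetric. The class sizes are now coprime, so we have a solution of size at most $2|B|$. □

For these criteria, [NS00, Thms 3, 4] can therefore hold only if their complexity hypotheses are false. They do hold for the misclassification criterion, which is also permissible.

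**Theorem 3.** *Let $f(x)=2\min(x,1-x)$. Unless $P=NP$, Min-PS$_f$ is not approximable within $n^\delta$ for any $\delta<1$.*

*Proof.* Let $s(L)$ be the number of positive examples minus the number of negative ones. Then
$$|L|\,I_f(v,L)=|s(L_{v=1})|+|s(L_{v=0})|-|s(L)|.$$
So $s(L_{v=1})\ne0$ is necessary for $v$ to be informative, and sufficient when $s(L)=0$.

Take a 3-CNF formula on $m\ge2$ variables. The positive examples are its $2m$ literals and $d$ further examples $w_1,\dots,w_d$. There are equally many negative examples, among them $q_1,q_2$. We describe each variable of the sample by the examples on which it equals 1:

- $\{q_1\}$ and $\{q_2\}$;
- each clause, as a set of literals;
- $\{x,\neg x,w_i,q_1,q_2\}$, for each variable $x$ of the formula and each $i$.

All these are informative. To make the observations distinct, also add $\{e,q_1\}$ for each positive $e$ and $\{w_1,q\}$ for each negative $q$. These are uninformative and impose no constraint.

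If the formula is satisfiable, keep the $m$ true literals of a satisfying assignment and $m$ negative examples including $q_1,q_2$. This is a solution of size $2m$.

Suppose it is unsatisfiable. A solution contains $q_1,q_2$ and meets every clause, so it contains some pair $x,\neg x$. The third kind of variable then forces every $w_i$, and $\mathrm{opt}\ge d$.

For $d=m^c$ with $c\ge 2$, we have $n=O(m^{c+1})$ and a gap of $m^{c-1}/2$. Choose $c$ with $c-1>\delta(c+1)$. □

We now turn to the concept-based model and the main theorem. Fix a class of concept representations with integer sizes such that:

1. the disjunction $\bigvee U$ of a nonempty set $U$ of variables has a representation of size $|U|$;
2. a representation of size $s$ mentions at most $s$ variables.

Both properties hold for the classes considered in [NS00] (clauses, DNF formulas, decision trees, decision lists and linear separators), with size counting occurrences of variables. Let $\mathcal C_{opt}(L)$ be the set of smallest representations consistent with $L$.

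> **Name:** Min-PS.
> **Instance:** a sample $LS$.
> **Solution:** $LS'\subseteq LS$ with $\mathcal C_{opt}(LS')\subseteq\mathcal C_{opt}(LS)$.
> **Measure:** $|LS'|$.

Take an instance $(G,k)$ of Vertex-Cover and an integer $d\ge1$, and write $\tau=\tau(G)$. Form $G'$ by adding $d$ disjoint edges on new vertices, so that $\tau(G')=\tau+d$. A *transversal* $T$ consists of one endpoint of each new edge. The other endpoints form the transversal $\overline T$.

The variables are the vertices of $G'$ and a set $Z$ of $k+d$ further variables, so $n=m+k+3d$. Fix $z_1\in Z$. The sample $LS$ has two parts:

- the *core*, made of the negative example $\emptyset$ and a positive example $\{z\}\cup e$ for each $z\in Z$ and each edge $e$ of $G'$;
- the *padding*, made of a positive example $p_T=\{z_1\}\cup T$ for each of the $2^d$ transversals.

The core has at most $n^3$ examples.

**Lemma 1.** *If $\tau>k$, the core is a solution. If $\tau\le k$, every solution contains all the padding.*

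*Proof.* Observe first that

$(*)$ a concept consistent with the core mentions all of $Z$, or all of some vertex cover of $G'$.

Indeed, otherwise it ignores some $z\in Z$ and both ends of some edge $e$, and cannot tell $\{z\}\cup e$ from $\emptyset$.

Suppose $\tau>k$, and let $h$ be a smallest concept consistent with the core. Since $\bigvee Z$ is consistent, $h$ has size at most $k+d<\tau(G')$. By $(*)$, it mentions exactly the variables of $Z$. It therefore classifies each $p_T$ as it does $\{z_1\}\cup e$, that is, correctly. So $h$ is consistent with $LS$. Being smallest for the core, it is also smallest for $LS$.

Suppose $\tau\le k$, and let a solution $LS'$ omit $p_T$. Take a minimum vertex cover $C$ of $G$ and put $g=\bigvee(C\cup\overline T)$, of size $\tau+d$. The set $C\cup\overline T$ meets every edge of $G'$ and every transversal except $T$. Thus $g$ errs on $p_T$ alone, and is consistent with $LS'$.

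The smallest concepts consistent with $LS'$ are consistent with $LS$, so by $(*)$ their size is at least $\min(k+d,\tau+d)=\tau+d$. Hence $g$ is one of them. But $g$ is not consistent with $LS$, a contradiction. □

**Theorem 4.** *Let $\rho$ be a nondecreasing positive integer function, computable in time polynomial in $n$ and $\rho(n)$. If Min-PS is approximable within $\rho(n)$, then Vertex-Cover is decidable in time polynomial in $m$ and $\rho(5m)$.*

*Proof.* Let $d$ be least with $2^d>(5m)^3\rho(5m)$. If $d>m$, exhaustive search meets the time bound. Otherwise build $LS$, which has $n\le5m$, and run the approximation algorithm. By Lemma 1, its output has at least $2^d$ examples iff $\tau\le k$. □

Three choices of $\rho$ give the bounds we want.

**Theorem 5 (main theorem).** *Min-PS is not approximable within*

1. *$n^c$, for any $c$, unless $P=NP$;*
2. *$2^{\log^c n}$, for any $c$, unless $NP\subseteq QP$;*
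3. *$2^{n^\gamma\log\log n}$, for some $\gamma>0$, unless $NP\subseteq SUBEXP$.*

*Proof.* We may take $c$ integral and $\gamma$ rational. Apply Theorem 4 with $\rho=n^c$, $2^{\lceil\log n\rceil^c}$ and $2^{\lceil n^{2\gamma}\rceil}$. It decides Vertex-Cover in polynomial time, quasi-polynomial time and time $2^{O(m^{2\gamma})}$, respectively. If the last holds for every $\gamma>0$, then $NP\subseteq SUBEXP$. □

Part 1 implies [NS00, Thms 5, 6], and also [NS00, Lemma 2] in its feasible range $d=O(\log\log n)$, since all those ratios are $O(n)$. Part 2 implies [NS00, Thm 7], whose ratio $n^{\log^c n\log\log\log n}$ is at most $2^{\log^{c+2}n}$. Part 3 is [NS00, Thm 8].

## 4 The Approximability of Feature Selection

The first model refers to the empirical distribution. A set $V'\subseteq V$ is *coherent* if restricting any observation of $LS$ to $V'$ leaves its conditional class probabilities unchanged.

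> **Name:** Min-W-FS.
> **Instance:** a sample $LS$.
> **Solution:** a coherent set $V'\subseteq V$.
> **Measure:** $|V'|$.

The formulation in [NS00] also asks for weakly relevant variables in the sense of [JKP94]. This does not affect our lower bound. Each variable of a minimal coherent set is weakly or strongly relevant. Duplicating all variables leaves none strongly relevant and preserves the optimum.

The ratio $n^\delta$ is claimed in [NS00, Thm 11] under $NP\not\subseteq QP$, through the same incorrect product. There is a general obstacle to repairing this. A set is coherent iff it separates all pairs of observations with different class probabilities, so the greedy algorithm has ratio $1+2\ln|LS|$. If this exceeds $n^\delta$, trying all $2^n$ sets takes quasi-polynomial time. (The argument is from [BLP15, Thm 11].) A quasi-polynomial reduction proving the claim would therefore prove $NP\subseteq QP$ outright.

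A subexponential reduction avoids the obstacle. The question is the hardness of set cover in terms of the number of sets. Nelson [Nel07] proved a subpolynomial bound for it and conjectured a nearly linear one; see [BLP15] for a conditional polynomial bound. We use decoding along lines from advice points, as in [STV01]. We turn monotone tests into covering constraints as in [LZ26, GR26].

Fix an integer $c\ge2$ and a 3-CNF formula $\varphi$ on $m$ variables. Put
$$t=\lceil m^{1/c^2}\rceil,\qquad H=t^c,\qquad D=cH.$$
Let $F$ be a field of prime order $q$ with $4t^2DH<q\le8t^2DH$, so that $q=O(H^3)$. Since $m\le H^c$, we can identify the variables of $\varphi$ with distinct points of $\{0,\dots,H-1\}^c\subseteq F^c$.

Let $V=F^c\times F$. For $A\subseteq V$, write $A(x)=\{a:(x,a)\in A\}$. A *test* is a family of at most $3H+c$ lines of $F^c$, whose union we call $X$. The set $A$ *passes* it if some $g:X\to F$

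- has $g(x)\in A(x)$ for all $x\in X$,
- is a polynomial of degree at most $D$ along each line of the test, and
- satisfies every clause whose variables all lie in $X$, with nonzero read as true.

**Lemma 2.** *If $\varphi$ is satisfiable, some set of size $q^c$ passes all tests. Otherwise every set of size at most $tq^c/2$ fails a test.*

*Proof.* A satisfying assignment extends by interpolation to a polynomial on $F^c$ of total degree at most $D$. Its graph passes all tests.

Now let $\varphi$ be unsatisfiable and $|A|\le tq^c/2$. Call $x$ *light* if $|A(x)|\le t$. At least half of all points are light. A *candidate* on a line is a polynomial of degree at most $D$ whose value at each point $x$ of the line lies in $A(x)$. Say that $x$ *determines* $u$ if any two candidates on the line through $x$ and $u$ that agree at $x$ also agree at $u$. For $x=u$ this holds with any line through $u$.

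On a line through $u$, at most $t^2D$ light points fail to determine $u$. To see this, choose $t+1$ candidates, or all of them if there are fewer. There are at most $\binom{t+1}2D\le t^2D$ points where two chosen candidates agree. If we chose all the candidates, these include every point that fails to determine $u$. If we chose $t+1$, they include every light point.

At most $2q^{c-1}$ lines pass through $u$. So a random light point fails to determine $u$ with probability at most $4t^2D/q<1/H$. Draw $c$ light points independently and take a union bound over the $m\le H^c$ variables. We obtain light points $x_1,\dots,x_c$ such that each variable $u$ of $\varphi$ is determined by some $x_{i(u)}$, along a line $\ell_u$.

Each $\alpha\in A(x_1)\times\dots\times A(x_c)$ defines an assignment $\sigma_\alpha$ as follows. Let $\sigma_\alpha(u)$ be the common value at $u$ of the candidates on $\ell_u$ that equal $\alpha_{i(u)}$ at $x_{i(u)}$, or $0$ if there are none. Choose a clause $C_\alpha$ violated by $\sigma_\alpha$.

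There are at most $t^c=H$ tuples $\alpha$. So the lines $\ell_u$ for the variables of these clauses, together with one line through each $x_i$, form a test. Suppose $A$ passes it through some $g$, and put $\alpha=(g(x_1),\dots,g(x_c))$. For each variable $u$ of $C_\alpha$, the restriction of $g$ to $\ell_u$ is a candidate, so $g(u)=\sigma_\alpha(u)$. Then $g$ violates $C_\alpha$, a contradiction. □

**Theorem 6.** *Unless $NP\subseteq SUBEXP$, there is $\delta>0$ such that Min-W-FS is not approximable within $n^\delta$.*

*Proof.* Take the negative example $\emptyset$. For each test and each $B\subseteq X\times F$ that fails it, take the positive example $(X\times F)\setminus B$. If one of these is empty, $\varphi$ is unsatisfiable and we stop.

Otherwise, $A$ is coherent iff it meets every positive example. Passing a test is monotone in $A$ and depends only on $A\cap(X\times F)$. Hence $A$ is coherent iff it passes all tests.

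There are $2^{O(H\log q)}$ tests, each with $|X\times F|\le(3H+c)q^2=O(H^7)$. Exhaustive search therefore builds the sample in time $2^{O(m^{7/c})}$. Lemma 2 gives a gap of $t/2$, while $n=q^{c+1}=O(t^{3c(c+1)})$. So an approximation within $n^{1/(4c(c+1))}$ decides 3-SAT in time $2^{O(m^{7/c})}$. If one exists for every $c$, then $NP\subseteq SUBEXP$. □

The second model refers to a concept class $\mathcal C$. A variable is *relevant* to a concept if flipping it changes the class of some observation [BL97].

> **Name:** Min-FS.
> **Instance:** a sample $LS$ and a class $\mathcal C$.
> **Solution:** a set of variables describing a concept of $\mathcal C$ with least error on $LS$.
> **Measure:** the number of these variables relevant to that concept.

We add padding to the classical encoding of covering problems as error minimization [AL88].

**Theorem 7.** *For every $\epsilon>0$, it is NP-hard to distinguish $\mathrm{opt}\le1$ from $\mathrm{opt}>(1-\epsilon)n$ in Min-FS, even when $\mathcal C$ is the class of clauses or of monomials. Hence, unless $P=NP$, the optimum is not approximable within $(1-\epsilon)n$.*

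*Proof.* Exchanging the two labels exchanges clauses and monomials, so we treat clauses. Given $(G,k)$, put $\tau=\tau(G)$ and $d=m^2$. The variables are the vertices of $G$ together with $z,u_0,\dots,u_k,w_1,\dots,w_d$. The examples are:

- positive: $\{z\}\cup e$ for each edge $e$, and $\{z,w_i\}$ for each $i$;
- negative: $\{v\}$ for each vertex $v$, and $\{z,u_j\}$ for each $j$.

A clause containing $z$ or a negated variable errs on all the $\{z,u_j\}$ or on all the $\{v\}$. It thus makes at least $k+1$ errors, and the clause $z$ makes exactly $k+1$.

Any other clause errs once for each vertex it contains and once for each edge it misses, which totals at least $\tau$. It errs once more for each $w_i$ it omits. The clause made of a minimum vertex cover and all the $w_i$ makes exactly $\tau$ errors.

If $\tau>k$, the clause $z$ has least error, so $\mathrm{opt}\le1$. If $\tau\le k$, every clause of least error is monotone and contains all the $w_i$. Then $\mathrm{opt}\ge d=n-O(\sqrt n)$. □
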